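# STRUCTURAL QUANTILE EFFECTS WITHOUT A DERIVATIVE BOUND: MEAN-PRESERVING SPREADS AND CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

We determine what data can reveal about a nonseparable instrumental variable model when the derivatives of the structural function are not bounded a priori. The observed variables have a positive joint density on a cube. We characterize all weak limits of structures whose observable distributions approach the true one. These limits always include the mean-preserving spreads of the quantile index. Under a generic joint completeness condition, which implies point identification, there are no others. Two consequences follow for an integral functional, viewed as a function of the quantile index. First, locally honest confidence intervals must cover the gap between its convex and concave envelopes, and under joint completeness this bound is sharp. Second, if the functional serves as a slowly vanishing Tikhonov penalty, as the squared $L^2$-norm does, the estimator is inconsistent wherever the functional exceeds its convex envelope. In smooth designs without boundary effects, the first conclusion survives polynomially growing derivative bounds, and the second survives derivative penalties of polynomially small relative weight.

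KEYWORDS: Nonseparable model, instrumental variable, ill-posed inverse problem, Tikhonov regularization, Young measure, honest inference.

## 1. INTRODUCTION

WE ASK WHAT CAN BE LEARNED about the model $Y=g(X,U)$, in which $g$ increases with a uniform rank $U$ that is independent of an instrument $Z$ (Chernozhukov and Hansen (2005)). The regressor $X$ is continuous and may be endogenous. The outcome has conditional support $[0,1]$. For $\tau\in(0,1)$, the structural quantile effect $\varphi_0=g(\cdot,\tau)$ solves

$$P[Y\le\varphi_0(X)\mid Z]=\tau. \tag{1.1}$$

Gagliardini and Scaillet (GS, 2012) showed that (1.1) is ill-posed, by checking that the curves $g(x,\tau+\varepsilon\sin 2\pi nx)$ almost solve it. This led them to penalize derivatives, whereas Horowitz and Lee (2007) had penalized only the $L^2$-norm. Their argument raises two questions. Is the derivative really needed? And what do the data say to someone who is unwilling to bound it?

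This paper answers both questions by computing all limits of approximate solutions. Given a functional $J(\varphi)=\int r(x,\varphi(x))\,dx$, define its *profile*

$$R(u):=J(g(\cdot,u)),\qquad u\in[0,1].$$

Let $\operatorname{vex}R$ be the largest convex minorant of $R$, and $\operatorname{cav}R$ its smallest concave majorant. In every design with a positive density, each point of

$$[\operatorname{vex}R(\tau),\ \operatorname{cav}R(\tau)] \tag{1.2}$$

is a limit of values of $J$ under smooth, point identified structures that the data cannot tell from the truth. Under a joint completeness condition, which holds generically, no other point is such a limit. The set (1.2) is then the sharp bound for honest inference, although $\varphi_0$ is identified among all measurable functions. It does not depend on the strength or the number of the instruments.

The same calculation governs estimation. A slowly vanishing Tikhonov penalty $J$ selects the limit with the smallest value of $J$. The estimator is therefore inconsistent whenever $R(\tau)>\operatorname{vex}R(\tau)$. Under joint completeness, when the envelope is attained by a unique pair of indices, the estimator alternates ever faster between the two corresponding quantile curves.

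The closest earlier result is Proposition 1 in GS, whose oscillating sequence is our starting point. Chen and Pouzo (2012, 2015) and Chen, Pouzo, and Powell (2019) developed estimation and inference with penalized sieves, and Ai, Chen, and Wu (2027) developed tests over a Sobolev ball. Chen, Chernozhukov, Lee, and Newey (2014) obtained local identification on restricted neighborhoods. Canay, Santos, and Shaikh (2013) showed that identification is not testable, and Gunsilius (2021) did the same for instrument validity with a continuous treatment. Our bounds hold even when both properties are known to be true. For linear inverse problems, Graham and Rotnitzky (2026) showed that, under regularity conditions, a norm bound on the solution makes linear functionals continuous in the distribution of the data. Here a sup-norm bound does not, and we find the exact size of the discontinuity.

We borrow three ideas. Relaxation by Young measures and the description of minimizers as fine mixtures come from the calculus of variations (Young (1969), Müller (1999)). Optimizing over distributions with a given mean by taking envelopes is familiar from information design (Kamenica and Gentzkow (2011)). The passage from discontinuity to limits on inference goes back to Bahadur and Savage (1956) and Donoho (1988).

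Section 2 characterizes the limits. Section 3 treats Tikhonov estimators, and Section 4 gives the bounds for inference. Section 5 examines smooth designs. All proofs are in the Appendix.

## 2. RELAXATION IN NONSEPARABLE MODELS

Let $X$ take values in $\mathcal X=[0,1]^{d_X}$ and $Z$ in $[0,1]^{d_Z}$. We maintain the following assumption.

**ASSUMPTION 1:** (i) *The vector $(X,U,Z)$ has a density $\rho$ that is positive almost everywhere (a.e.), and $U$ is uniform on $[0,1]$ and independent of $Z$.* (ii) *The function $g$ is measurable. Each $g(x,\cdot)$ is an increasing bijection of $[0,1]$, absolutely continuous together with its inverse $g^{-1}(x,\cdot)$.*

A *structure* is any pair $S=(g,\rho)$ satisfying Assumption 1, and $f_S$ is the density of $(X,Y,Z)$ that it generates. We write $f$ for the true density. Some results also use the next condition.

**ASSUMPTION 2 (joint completeness):** *If $a$ is bounded and $E[a(X,U)\mid Z]=0$, then $a(x,u)$ is Lebesgue-a.e. equal to a function of $u$ alone.*

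Centered functions of $U$ always have conditional mean zero. Assumption 2 says that no other bounded functions do.

We call a structure *regular* if:

- $g$ and $\rho$ are $C^\infty$ on the closed cubes, with $\rho>0$ and $\partial_ug>0$;
- Assumption 2 holds;
- for every $t$, the map $v\mapsto\int v(x)\rho(x,t,\cdot)\,dx$ is injective on $L^2(\mathcal X)$.

The last property is the rank condition of GS (Assumption 3 there).

Let $\Theta$ be the set of measurable functions $\varphi:\mathcal X\to[0,1]$. We identify $\varphi$ with $G_\varphi(x,y):=1\{y\le\varphi(x)\}$. These indicators belong to

$$\mathcal G:=\{G:\mathcal X\times[0,1]\to[0,1]\ \text{measurable and nonincreasing in }y\}.$$

We identify functions that agree a.e., and give $\mathcal G$ the weak topology of $L^2$. Each $G\in\mathcal G$ describes a randomized curve: $G(x,y)=\nu_x([y,1])$ a.e. for a probability kernel $\nu_x$ on $[0,1]$, its Young measure.

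An integrand $r(x,y)$ is *admissible* if it is measurable in $x$, continuous in $y$, and $\int\sup_y|r(x,y)|\,dx<\infty$. For admissible $r$, put

$$J(G):=\iint r(x,y)\,\nu_x(dy)\,dx,\qquad m_t(G)(z):=\iint (G(x,y)-t)f(x,y,z)\,dx\,dy.$$

We write $J(\varphi)$ and $m_t(\varphi)$ when $G=G_\varphi$, so that (1.1) reads $m_\tau(\varphi_0)=0$. The profile $R$ is continuous, by dominated convergence.

The set of *relaxed solutions* at level $t$ is $\mathcal R_t:=\{G\in\mathcal G:m_t(G)=0\}$. A family $(G^t)_{0<t<1}$ in $\mathcal G$ is *ordered* if $G^s\le G^t$ for $s<t$. It is a *relaxed structure* if, in addition, $G^t\in\mathcal R_t$ for every $t$.

**PROPOSITION 1:** *Under Assumption 1:*

(a) *$G\in\mathcal R_\tau$ if and only if $G_{\varphi_n}\to G$ for some $\varphi_n\in\Theta$ with $\|m_\tau(\varphi_n)\|_1\to0$.*

(b) *A family $(G^t)$ is a relaxed structure if and only if there are structures $S_n=(g_n,\rho_n)$ such that*

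$$\|f_{S_n}-f\|_1\to0\quad\text{and}\quad G_{g_n(\cdot,t)}\to G^t\ \text{ for every }t\in(0,1).$$

*The $S_n$ can be chosen regular.*

(c) *Every element of $\mathcal R_\tau$ is the level $\tau$ of some relaxed structure.*

Part (a) describes the limits of all sequences that make the problem ill-posed. Part (b) turns approximate solutions into exact, point identified models of nearby distributions. By part (c), imposing independence at the other quantiles removes none of the limits.

For a probability measure $\kappa$ on $[0,1]$, let

$$G_\kappa(x,y):=\kappa([g^{-1}(x,y),1]).$$

This is the curve $g(\cdot,u)$ with $u$ drawn from $\kappa$. Hence

$$J(G_\kappa)=\int R\,d\kappa. \tag{2.1}$$

**PROPOSITION 2:** *Under Assumption 1:*

(a) *$G_\kappa\in\mathcal R_\tau$ for every $\kappa$ with mean $\tau$.*

(b) *Under Assumption 2, $\mathcal R_\tau$ has no other elements, and $\varphi_0$ is the only solution of (1.1) in $\Theta$.*

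(c) *Let $\mathcal D\subset L^1$ be the set of densities of $(X,U,Z)$ under which $U$ is uniform and independent of $Z$. For all $d_X,d_Z\ge1$, Assumption 2 holds on a dense $G_\delta$ subset of $\mathcal D$.*

(d) *Assumption 2 holds if $X=\Lambda(Z_1+Z_2U+W)$, where $\Lambda$ is the logistic function, $Z$ is uniform on $[0,1]^2$, $W$ is standard normal, and $Z,U,W$ are independent.*

In part (d), one instrument shifts the level of the regressor and the other shifts its response to the rank.

**REMARK 1:** Ordinary completeness cannot replace Assumption 2 in the description of $\mathcal R_\tau$. If $U$ is independent of $(X,Z)$, then $\kappa$ may vary with $x$, provided that its mean stays equal to $\tau$. Whenever Assumption 2 fails, $\mathcal R_\tau$ can only be larger than the set in part (a).

**REMARK 2:** Mean regression behaves differently. There the moment equation is linear, so a weak limit of bounded approximate solutions is a solution. Under bounded completeness it is the true function, and all weighted averages converge to their true values.

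The next result describes what can be learned about a policy that assigns the regressor at random.

**COROLLARY 1:** *Let Assumptions 1 and 2 hold, and let $X^*$ have a density on $\mathcal X$ and be independent of $U$. Consider the weak limits of the laws of $(X^*,g_n(X^*,U))$ along structures with $\|f_{S_n}-f\|_1\to0$. They are exactly the laws of $(X^*,g(X^*,U^*))$, where $U^*\in[0,1]$ is independent of $X^*$ and is a mean-preserving spread of $U$.*

## 3. LIMIT OF THE TIKHONOV ESTIMATOR WITHOUT A DERIVATIVE PENALTY

Let $\hat f$ be an estimator of $f$ on the cube, based on $T$ independent observations. Define $\hat m_t$ by substituting $\hat f$ for $f$, and put $Q_T(\varphi):=\|\hat m_\tau(\varphi)\|_2^2$. Let $\hat\varphi$ be any estimator that minimizes

$$Q_T(\varphi)+\lambda_TJ(\varphi) \tag{3.1}$$

over $\Theta$, either exactly or up to $o_p(\lambda_T)$. The choice $r(x,y)=y^2$ gives the criterion of Horowitz and Lee (2007).

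**ASSUMPTION 3:** *The functions $f$ and $\hat f$ are square integrable, $0<\lambda_T\to0$, and $\|\hat f-f\|_2^2=o_p(\lambda_T)$.*

**PROPOSITION 3:** *Let Assumptions 1 and 3 hold, and let $r$ be admissible.*

(a) *With probability approaching 1, $G_{\hat\varphi}$ lies in any given neighborhood of $\arg\min_{\mathcal R_\tau}J$. Moreover,*

$$J(\hat\varphi)\xrightarrow{p}\min_{\mathcal R_\tau}J\le\operatorname{vex}R(\tau).$$

*If $R(\tau)>\operatorname{vex}R(\tau)$, there is $c>0$ such that $P[\|\hat\varphi-\varphi_0\|_2\ge c]\to1$.*

(b) *Suppose also that Assumption 2 holds, and that a unique $\kappa^*$ minimizes $\int R\,d\kappa$ among laws on $[0,1]$ with mean $\tau$. Then, for every admissible $h$,*

$$\int h(x,\hat\varphi(x))\,dx\xrightarrow{p}\iint h(x,g(x,u))\,\kappa^*(du)\,dx. \tag{3.2}$$

*In particular,*

$$\|\hat\varphi-\varphi_0\|_2^2\xrightarrow{p}\int\|g(\cdot,u)-\varphi_0\|_2^2\,\kappa^*(du),$$

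*and $\hat\varphi$ is consistent if and only if $\kappa^*=\delta_\tau$.*

Suppose that the line supporting $\operatorname{vex}R$ at $\tau$ touches $R$ at exactly two points $u_-<\tau<u_+$. Then (3.2) says that $\hat\varphi$ is close to $g(\cdot,u_-)$ or to $g(\cdot,u_+)$ outside a set of vanishing measure. Within every fixed set of positive measure, the upper curve occupies the limiting share $(\tau-u_-)/(u_+-u_-)$.

**REMARK 3:** Take $r=y^2$. Then $R(0)=0$ and $R(1)=1$, so $\operatorname{vex}R(\tau)\le\tau$. The estimator is thus inconsistent whenever $\|\varphi_0\|_2^2>\tau$. Enlarging $\Theta$ to an $L^2$-ball does not help, since the upper bound on $J(\hat\varphi)$ still holds.

For an exact example, take a regular structure with scalar $X$ and $Z$ (Lemma A.3), and let $g(x,\cdot)$ be the inverse of $F(y)=(y+y^3)/2$. At $u=F(y)$, we have $R(u)=y^2$ and $R'(u)=4y/(1+3y^2)$. So $R$ is strictly convex where $y<1/\sqrt3$. The line of slope $c$ through $(1,1)$ lies below $R$ if and only if

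$$c\ge\frac{2(y+1)}{y^2+y+2}\quad\text{for all }y\in[0,1).$$

The right side has its unique maximum at $y=\sqrt2-1$, where $u=3\sqrt2-4\approx0.243$. Hence the estimator is consistent if and only if $\tau\le3\sqrt2-4$. At the median, $\varphi_0$ is a constant close to $0.682$, while $\hat\varphi$ alternates between $\sqrt2-1$ and $1$.

**REMARK 4:** Horowitz and Lee (2007) report mean-square consistency for the $L^2$ penalty. Remark 3 shows that global identification, the rank condition, a smooth density, and a slowly vanishing $\lambda_T$ do not suffice for that conclusion. The classical consistency argument requires a weakly closed operator (Engl, Kunisch, and Neubauer (1989)). Under identification, weak closedness would force $\int g(\cdot,u)\,\kappa(du)=\varphi_0$ for all $\kappa$ with mean $\tau$, and hence $g(x,u)=u$.

There is no conflict with rates derived under a source condition with a small constant. Suppose that $\varphi_0(x)=\int q(z)f(x,\varphi_0(x),z)\,dz$ and $\sup_{x,y}|\int q\,\partial_yf\,dz|<1$. Then

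$$y\mapsto y^2-2\int q(z)\int_0^yf(x,y',z)\,dy'\,dz$$

is strictly convex and is minimized at $\varphi_0(x)$. On $\mathcal R_\tau$, its integral against $\nu_x(dy)\,dx$ differs from $J(G)$ by a constant. So $G_{\varphi_0}$ is the unique minimizer in Proposition 3(a).

## 4. SHARP BOUNDS FOR HONEST INFERENCE

Fix an admissible $r$ and a probability measure $\omega$ on $(0,1)$. The parameter of interest is

$$\theta(S):=\int J(g(\cdot,t))\,\omega(dt).$$

With $r=w(x)y$ and $\omega=\delta_\tau$, this covers weighted averages and weighted average derivatives of $\varphi_0$. With $\omega$ uniform, it covers the same features of the average structural function. Define

$$I:=\Big\{\int J(G^t)\,\omega(dt):(G^t)\text{ is a relaxed structure}\Big\}.$$

In this section, $\hat f$ is a histogram on cubes of side $h_T\to0$, with $Th_T^{d_X+d_Z+1}\to\infty$. Let $C_T^\varepsilon$ be the smallest closed interval containing $\int J(G^t)\,\omega(dt)$ for every ordered family with $\sup_t\|\hat m_t(G^t)\|_1\le\varepsilon$.

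**PROPOSITION 4:** *Under Assumption 1:*

(a) *The set $I$ is a compact interval, and*

$$I\supseteq\Big[\int\operatorname{vex}R\,d\omega,\ \int\operatorname{cav}R\,d\omega\Big]. \tag{4.1}$$

*Under Assumption 2, the two sides are equal.*

(b) *Fix $T$ and $\varepsilon>0$. Let $C_T$ be a closed confidence interval with coverage at least $1-\alpha$ under every regular structure with $\|f_S-f\|_1\le\varepsilon$. Then, under the true law, $P[v\in C_T]\ge1-\alpha$ for every $v\in I$, and $P[I\subset C_T]\ge1-2\alpha$.*

(c) *For every $\varepsilon>0$, the coverage of $C_T^\varepsilon$ tends to 1 uniformly over all structures with $\|f_S-f\|_1\le\varepsilon/4$. For every $\delta>0$ and all small enough $\varepsilon$,*

$$P\big[I\subset C_T^\varepsilon\subset I+[-\delta,\delta]\big]\to1.$$

Thus $I$ is the sharp bound on locally uniform inference, whether or not Assumption 2 holds. The concave function $\operatorname{cav}R-\operatorname{vex}R$ vanishes at an interior point only if it vanishes everywhere. So $I$ can be a single point only if $R$ is affine. Under Assumption 2, a convex profile makes the lower endpoint equal to the true value, and a concave profile does the same for the upper endpoint.

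**REMARK 5:** Let $r=w(x)y$ with $\int w=0$. Examples are the contrast between two ranges of the regressor, and an average derivative whose weight vanishes on the boundary. Then $R(0)=R(1)=0$, so $0\in I$. Every interval as in part (b) contains zero with probability at least $1-\alpha$, whatever the true effect and the sample size.

## 5. SMOOTH DESIGNS

Proposition 4 measures closeness in total variation. One might hope that smoothness of the observed density, or a generous bound on the derivatives of $g$, would improve on (4.1). Neither does under the following condition.

**ASSUMPTION 4:** *The function $g$ is $C^\infty$ with $\partial_ug>0$. The density $f_Z$ and the conditional density $p(x,u|z)$ of $(X,U)$ given $Z$ are $C^\infty$ on the closed cubes. The function $p$ remains $C^\infty$ when extended periodically in $x_1$.*

The last requirement removes boundary terms. It holds if $p$ vanishes to all orders at $x_1\in\{0,1\}$, as it does in Proposition 2(d). Call a sequence of structures $S_T$ *indistinguishable* if

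$$T^k\|f_{S_T}-f\|_{C^k}\to0\quad\text{for every }k.$$

Along such a sequence, the total variation distance between the law of the sample and its true law tends to zero.

**PROPOSITION 5:** *Let Assumptions 1 and 4 hold.*

(a) *For every $v$ in the interval on the right of (4.1), there is an indistinguishable sequence of regular structures with $\theta(S_T)\to v$ and $\|g_T\|_{C^k}=O(T^c)$ for all $k$ and all $c>0$.*

(b) *Let $\omega=\delta_\tau$, let $r$ be $C^2$, and suppose that $R''(\tau)\ne0$. There is an indistinguishable sequence of regular structures with $g_T\to g$ in every $C^k$ and $T^c|\theta(S_T)-R(\tau)|\to\infty$ for all $c>0$.*

(c) *Let Assumption 3 hold with $\lambda_T\ge T^{-\gamma}$ for some $\gamma$. Fix $c>0$ and an integer $l\ge1$. Either add to (3.1) a Sobolev penalty $\mu_T\|\varphi\|_{H^l}^2$ with $0\le\mu_T\le T^{-c}\lambda_T$, or restrict $\Theta$ to its polynomials of degree at most $T^c$. Then the inconsistency statement in Proposition 3(a) and all of Proposition 3(b) remain true.*

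By part (a), a bound on finitely many derivatives that grows like any power of $T$ leaves the lower bound (4.1) intact.

By part (b), fixed bounds that hold with slack at the true structure do not permit a uniform polynomial rate, whether or not the efficiency bound is finite. This concerns uniformity and does not contradict the pointwise results of GS.

Part (c) answers our first question. Where the profile of the squared $L^2$-norm exceeds its convex envelope, the derivative term in the Sobolev penalty cannot be dropped. It cannot even be downweighted by a power of $T$.

**REMARK 6:** Restrict the model to $\|f_S\|_{C^k}\le L$, where $k\ge1$ and $L>\|f\|_{C^k}$. The histogram is uniformly consistent in $L^1$ on this class. If $\varepsilon_T\to0$ slowly enough, the proof of Proposition 4(c) shows that $C_T^{\varepsilon_T}$ is uniformly valid on the whole class and converges to $I$. Under Assumptions 2 and 4, Proposition 5(a) shows that no uniformly valid interval converges to a smaller set.

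## APPENDIX: PROOFS

### A.1. *Preliminary Lemmas*

**LEMMA A.1:** (i) *The set $\mathcal G$ is convex, compact, and metrizable.* (ii) *The map $m_t:\mathcal G\to L^1$ is continuous. So is $\hat m_t:\mathcal G\to L^2$ if $\hat f\in L^2$.* (iii) *For admissible $r$, the functional $J$ is bounded, affine, and continuous.* (iv) *If $G_1\le\dots\le G_K$ in $\mathcal G$, there are step functions $\varphi_{1,n}\le\dots\le\varphi_{K,n}$ in $\Theta$ with $G_{\varphi_{k,n}}\to G_k$ for each $k$.*

PROOF: (i) The set is bounded, convex, and norm-closed in a separable Hilbert space.

(ii) Elements of $\mathcal G$ are bounded by 1, so convergence in $\mathcal G$ extends to test functions in $L^1$. Thus $G_n\to G$ implies $m_t(G_n)(z)\to m_t(G)(z)$ for a.e. $z$, with domination by $f_Z$. The integral operator with kernel $\hat f\in L^2$ is compact, which gives the second claim.

(iii) If $r$ is a polynomial in $y$ with integrable coefficients, then $J(G)=\int r(x,0)\,dx+\iint G\,\partial_yr$, which is continuous. A general $r$ is the limit of its Bernstein polynomials in $y$ for the norm $\int\sup_y|\cdot|\,dx$. So $J$ is a uniform limit of such functionals.

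(iv) Partition $\mathcal X$ into cubes of side $1/n$. On each cube, average the Young measure of $G_k$ over $x$. The averaged laws are stochastically ordered in $k$. Cut the cube into $n$ equal slabs. On slab $i$, let $\varphi_{k,n}$ be the $(i-1/2)/n$ quantile of the $k$th averaged law. These functions are ordered. For a.e. $y$, the averages of $G_{\varphi_{k,n}}(\cdot,y)$ and $G_k(\cdot,y)$ over the cube differ by at most $1/n$. This gives convergence against continuous test functions, which suffices. *Q.E.D.*

**LEMMA A.2:** *Let $(G_n^t)$ be ordered families.* (i) *Suppose that $G_n^t\to G^t\in\mathcal R_t$ for every dyadic $t$. Then $G_n^t$ converges for every $t$, to the unique relaxed structure with these dyadic values.* (ii) *If $\|m_t(G_n^t)\|_1\to0$ for every $t$, a subsequence converges at every $t$ to a relaxed structure.*

PROOF: Take dyadic $s<t<s'$. Every limit point of $G_n^t$ lies between $G^s$ and $G^{s'}$. So does the level $t$ of any relaxed structure with the given dyadic values. We have $E[(G^{s'}-G^s)(X,Y)]=s'-s$ and $f>0$ a.e., so all these functions coincide. Their conditional mean given $Z$ lies between $s$ and $s'$, and therefore equals $t$. This proves (i). Part (ii) follows by diagonal extraction and Lemma A.1. *Q.E.D.*

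**LEMMA A.3:** *Every $\rho\in\mathcal D$ is an $L^1$-limit of densities $\rho'\in\mathcal D$ such that $(g,\rho')$ is regular for every $C^\infty$ function $g$ that satisfies Assumption 1(ii) and $\partial_ug>0$. If $\rho$ is $C^\infty$, the approximation also holds in any given $C^j$.*

PROOF: Apply the Kantorovich polynomial operator of degree $D$ in each coordinate. It is positive and preserves constants and integrals. As $D\to\infty$, it converges to the identity on $L^1$, and in every $C^j$ on smooth functions (Lorentz (1953)). The resulting polynomial belongs to $\mathcal D$. Mixing in a small multiple of the uniform density gives a positive polynomial $\rho_D\in\mathcal D$.

Let $(a_k)_{k\ge1}$ enumerate the elements of the product cosine basis in $(x,u)$ that are not constant in $x$. They satisfy $\int a_k\,dx=0$. Let $L_n$ be the orthonormal Legendre polynomials on $[0,1]$. Set

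$$\rho'(x,u,z):=\rho_D(x,u,z)+\epsilon\sum_{k\ge1}c_ka_k(x,u)L_{D+k}(z_1),$$

where $c_k>0$ and $c_k\|a_kL_{D+k}\|_{C^k}\le2^{-k}$. For small $\epsilon>0$, this is a smooth positive element of $\mathcal D$, as close to $\rho_D$ as we wish.

Suppose that $\iint a\rho'\,dx\,du=0$ for a.e. $z$. Integrating against $L_{D+k}(z_1)$ gives $\iint aa_k=0$ for every $k$. Hence $a$ depends on $u$ alone.

Now suppose that $\int v(x)\rho'(x,t,z)\,dx=0$ for a.e. $z$. The same argument, applied to the $a_k$ that do not depend on $u$, shows that $v$ is constant. Since $\rho'>0$, we get $v=0$. *Q.E.D.*

Series constructions of complete distributions appear in Andrews (2017).

### A.2. *Proof of Proposition 1*

Part (a) follows from Lemma A.1(ii) and (iv). For part (c), take

$$G^t=\frac t\tau G\quad(t\le\tau),\qquad G^t=1-\frac{1-t}{1-\tau}(1-G)\quad(t\ge\tau).$$

For the "if" half of part (b), note that $\|m_t(g_n(\cdot,t))\|_1\le\|f_{S_n}-f\|_1$, and that order is preserved in the limit.

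It remains to construct $S_n$ from a relaxed structure $(G^t)$. Let $K=2^n$ and $\eta=K^{-2}$, and fix a metric on $\mathcal G$. In this proof, distances between laws are in total variation, and $\{\cdot\}$ applied to a number is its fractional part.

*Step 1—A discrete rank.* By Lemma A.1, choose step functions $\varphi_1\le\dots\le\varphi_{K-1}$ such that $G_{\varphi_k}$ is within $1/K$ of $G^{k/K}$ and $\|m_{k/K}(\varphi_k)\|_1\le K^{-2}$. Put

$$B(x,y):=\#\{k:\varphi_k(x)<y\}.$$

Then $B<k$ if and only if $y\le\varphi_k(x)$. Hence the law of $(B(X,Y),Z)$ is within $O(1/K)$ of the product of the uniform law on $\{0,\dots,K-1\}$ and $P_Z$.

*Step 2—A continuous rank.* For an integer $N$, put

$$V(x,y):=\frac{B(x,y)+\{Nx_1\}}K,\qquad V_\eta:=(1-\eta)V+\eta y.$$

Average the density of $(X_1,Y,B,Z)$ over intervals of length $1/N$ in $x_1$. As $N\to\infty$, this changes it by $o(1)$ in $L^1$. Under the averaged density, $\{NX_1\}$ is uniform and independent of $(Y,B,Z)$, whose law is unchanged.

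Given $(Y,B,Z)$, the variable $V_\eta$ is then uniform on an interval whose endpoints are within $\eta$ of $B/K$ and $(B+1)/K$. Since $K\eta=1/K$, we can fix $N$ so that the law of $(V_\eta,Z)$ is within $O(1/K)$ of $\mathcal U(0,1)\otimes P_Z$.

*Step 3—A smooth structural function.* Replace $V$ by 0 for $y<\delta$ and by 1 for $y>1-\delta$, and extend it periodically in $x$. The result is nondecreasing in $y$. On the unit cube, it is affine on each of finitely many boxes.

Convolve it with a symmetric, nonnegative mollifier of radius less than $\delta$, and call the result $\bar V$. This leaves the affine pieces unchanged away from the box boundaries. Set

$$H:=(1-\eta)\bar V+\eta y.$$

Then $H$ is $C^\infty$, $\partial_yH\ge\eta$, $H(x,0)=0$, and $H(x,1)=1$. For small $\delta$, we have $H=V_\eta$ outside a set whose probability and Lebesgue measure are both at most $1/K$. Let $g_n(x,\cdot):=H(x,\cdot)^{-1}$.

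*Step 4—Exact independence.* Put $W=H(X,Y)$, so that $Y=g_n(X,W)$. The law of $(W,Z)$ is within $O(1/K)$ of $\mathcal U(0,1)\otimes P_Z$. Replace it by this product. Keep the conditional density of $X$ given $(W,Z)$, taking it uniform where it is undefined.

This changes the law of $(X,W,Z)$ by $O(1/K)$ and yields an element of $\mathcal D$. Lemma A.3 gives $\rho_n$ within a further $1/K$ such that $S_n=(g_n,\rho_n)$ is regular. Applying the map $(x,w,z)\mapsto(x,g_n(x,w),z)$, we obtain $\|f_{S_n}-f\|_1=O(1/K)$.

*Step 5—Convergence.* We have $G_{g_n(\cdot,k/K)}=1\{H\le k/K\}$ and $G_{\varphi_k}=1\{V<k/K\}$. Where $H=V_\eta$, these can differ only if $|V-k/K|\le\eta$. That requires $\{Nx_1\}$ to be within $1/K$ of 0 or 1. The two indicators therefore differ on a set of measure at most $3/K$.

This proves convergence at every dyadic level. Lemma A.2(i) extends it to all levels. *Q.E.D.*

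### A.3. *Proofs of Proposition 2 and Corollary 1*

*Step 1—Parts (a) and (b).* By independence,

$$E[G_\kappa(X,Y)\mid Z]=E\,\kappa([U,1])=\int u\,\kappa(du),$$

which proves (a).

Conversely, let $G\in\mathcal R_\tau$. Apply Assumption 2 to $a(x,u)=G(x,g(x,u))-\tau$. It gives $G(x,g(x,u))=k(u)$ a.e., where $k(u)=\int G(x,g(x,u))\,dx$. The function $k$ is nonincreasing, takes values in $[0,1]$, and has integral $\tau$. So $k(u)=\kappa([u,1])$ a.e. for a law $\kappa$ with mean $\tau$, and $G=G_\kappa$.

If $G=G_\varphi$, then $k$ takes only the values 0 and 1 a.e. Thus $\kappa=\delta_\tau$ and $\varphi=\varphi_0$ a.e.

*Step 2—Part (c).* Density follows from Lemma A.3. With $a_k$ as in its proof, let $F_{k,n}$ be the set of $\rho\in\mathcal D$ for which some $a$ satisfies

$$|a|\le1,\qquad \iint a\rho\,dx\,du=0\ \text{a.e.},\qquad \Big|\iint aa_k\Big|\ge1/n.$$

Assumption 2 fails exactly on the union of these sets. Each is closed. Indeed, if $\rho_i\to\rho$ in $L^1$, a weak-star limit of the corresponding functions $a$ works for $\rho$, by the argument of Lemma A.1(ii).

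*Step 3—Part (d).* We adapt the moment argument used for random coefficients (Beran and Hall (1992)). Let $\bar a(v,u):=E\,a(\Lambda(v+W),u)$. This function is entire in $v$, and it is bounded on horizontal strips uniformly in $u$. So $\int\bar a(z_1+z_2u,u)\,du$ is entire in $z$. It vanishes on the unit square, hence everywhere.

Differentiating $k$ times in $z_2$ at $z_2=0$ gives

$$\frac{d^k}{dv^k}\int u^k\bar a(v,u)\,du=0.$$

The integral is thus a bounded polynomial in $v$, hence a constant. Since this holds for all $k\ge0$, we get $\bar a(v,u)=\bar a(0,u)$ for a.e. $u$ and all rational $v$. By continuity it holds for all $v$. Gaussian convolution is injective on bounded functions, so $a(\cdot,u)$ is a.e. constant for a.e. $u$.

*Step 4—Corollary 1.* Take structures with $\|f_{S_n}-f\|_1\to0$. By Lemma A.2 and part (b), along a subsequence $G_{g_n(\cdot,t)}\to G_{\kappa_t}$, where $\kappa_t$ has mean $t$ and increases stochastically with $t$.

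Let $\pi$ be the density of $X^*$. Apply Lemma A.1(iii) to $r=\pi\psi$ for continuous $\psi(x,y)$, and integrate over $t$. The limit law is that of $(X^*,g(X^*,U^*))$ with $U^*\sim\int\kappa_t\,dt$. By Jensen's inequality, $U^*$ is a mean-preserving spread of $U$.

For the converse, we use a theorem of Kellerer (1972); see also Beiglböck, Huesmann, and Stebegg (2016). If $\mu'$ dominates $\mu$ in convex order on $\mathbb R$, there is a kernel $(\kappa_t)$ with $\int\kappa_t\,\mu(dt)=\mu'$ and the following property. For $s,t$ in a set of full $\mu$-measure, $\kappa_t$ has mean $t$, and the Wasserstein distance satisfies $W_1(\kappa_s,\kappa_t)\le|s-t|$.

Take $\mu$ uniform and $\mu'$ the law of $U^*$, and extend the kernel to all $t$ by continuity. The distance $W_1$ is the $L^1$ distance between distribution functions, and the means differ by $|s-t|$. So the $\kappa_t$ are stochastically ordered. Now apply Proposition 1(b) to $(G_{\kappa_t})$. *Q.E.D.*

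### A.4. *Proof of Proposition 3*

*Step 1—The envelope.* The contact set $\{R=\operatorname{vex}R\}$ is closed and contains 0 and 1. The envelope is affine on each complementary interval. Let $\underline\kappa_t$ be the law with mean $t$ carried by the nearest contact points on either side of $t$, and let it be $\delta_t$ at a contact point. By Jensen's inequality,

$$\min\Big\{\int R\,d\kappa:\int u\,\kappa(du)=t\Big\}=\int R\,d\underline\kappa_t=\operatorname{vex}R(t). \tag{A.1}$$

The laws $\underline\kappa_t$ increase stochastically with $t$. The same construction for $-R$ gives laws $\overline\kappa_t$ that attain $\operatorname{cav}R(t)$.

By (2.1) and Proposition 2, $J^*:=\min_{\mathcal R_\tau}J\le\operatorname{vex}R(\tau)$, with equality under Assumption 2.

*Step 2—The limit.* By Lemma A.1, the criterion (3.1) extends continuously to $\mathcal G$, in which $\Theta$ is dense. Its infima over $\Theta$ and $\mathcal G$ are therefore equal.

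For $G\in\mathcal R_\tau$, the Cauchy–Schwarz inequality gives $Q_T(G)\le\|\hat f-f\|_2^2$. Hence

$$Q_T(\hat\varphi)+\lambda_TJ(\hat\varphi)\le\lambda_TJ^*+o_p(\lambda_T). \tag{A.2}$$

Since $J$ is bounded, it follows that $J(\hat\varphi)\le J^*+o_p(1)$ and

$$\|m_\tau(\hat\varphi)\|_1\le Q_T(\hat\varphi)^{1/2}+\|\hat f-f\|_2=o_p(1).$$

The function $\|m_\tau(G)\|_1+(J(G)-J^*)_+$ is continuous on the compact set $\mathcal G$, and it vanishes exactly on $\arg\min_{\mathcal R_\tau}J$. It is thus bounded away from zero outside any neighborhood of that set. This proves the convergence statements in (a). The inconsistency statement follows because $J$ is $L^2$-continuous on $\Theta$ and $J(\varphi_0)=R(\tau)$.

In part (b), the set of minimizers is $\{G_{\kappa^*}\}$. Lemma A.1(iii), applied to $h$, gives (3.2). The last claims follow by taking $h=(y-\varphi_0(x))^2$. *Q.E.D.*

### A.5. *Proof of Proposition 4*

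*Step 1—Part (a).* Relaxed structures form a convex set, which is sequentially compact by Lemma A.2. The map $(G^t)\mapsto\int J(G^t)\,\omega(dt)$ is affine, and it is sequentially continuous by dominated convergence. So $I$ is a compact interval.

The relaxed structures $(G_{\underline\kappa_t})$ and $(G_{\overline\kappa_t})$ attain the endpoints in (4.1). Under Assumption 2, Proposition 2(b) and (2.1) give $\operatorname{vex}R(t)\le J(G^t)\le\operatorname{cav}R(t)$ for every relaxed structure. This proves equality.

*Step 2—Part (b).* Let $v\in I$. By Proposition 1(b), there are regular $S_n$ with $\theta(S_n)\to v$ and $\|f_{S_n}-f\|_1\to0$. For large $n$,

$$P[\theta(S_n)\in C_T]\ge1-\alpha-T\|f_{S_n}-f\|_1.$$

If $\theta(S_n)\in C_T$ for infinitely many $n$, then $v\in C_T$, since $C_T$ is closed. Fatou's lemma gives $P[v\in C_T]\ge1-\alpha$. Applying this to the two endpoints of $I$ gives the second claim.

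*Step 3—Part (c).* The histogram is $L^1$-consistent for every density (Devroye and Györfi (1985)). Let $\|f_S-f\|_1\le\varepsilon/4$. Couple samples from $f_S$ and $f$ so that each pair of observations differs with probability at most $\varepsilon/8$. The $L^1$ distance between the two histograms is at most twice the fraction of differing pairs.

Under $S$, we therefore have $\|\hat f-f_S\|_1\le\varepsilon/2+o_p(1)$, uniformly in $S$. Whenever this norm is at most $\varepsilon$, the quantile curves of $S$ satisfy the constraint that defines $C_T^\varepsilon$. This proves coverage.

Define $I^\varepsilon$ like $C_T^\varepsilon$, with $m_t$ in place of $\hat m_t$. On the event $\|\hat f-f\|_1\le\varepsilon$, we have $I\subset C_T^\varepsilon\subset I^{2\varepsilon}$. By Lemma A.2(ii) and dominated convergence, $I^{2\varepsilon}$ shrinks to $I$ as $\varepsilon\to0$. *Q.E.D.*

### A.6. *Proof of Proposition 5*

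*Step 1—Oscillating structures.* Let $M(\xi,t)$ be $C^\infty$ and 1-periodic in $\xi$, with

$$\partial_tM>0,\qquad M(\xi,0)=0,\qquad M(\xi,1)=1,\qquad\int_0^1M(\xi,t)\,d\xi=t. \tag{A.3}$$

For an integer $N$, put $g_N(x,t):=g(x,M(Nx_1,t))$. Both $g_N$ and $g_N^{-1}$ have $C^k$ norms of order $N^k$. Under the true law, the density of $g_N^{-1}(X,Y)$ given $Z=z$ is

$$e_N(t,z)=\int p(x,M(Nx_1,t)|z)\,\partial_tM(Nx_1,t)\,dx.$$

If $A(x_1,\xi)$ is smooth and periodic in both arguments, with Fourier coefficients $\hat A$, then for every $q$,

$$\int A(x_1,Nx_1)\,dx_1-\iint A=\sum_{n\ne0}\hat A(-nN,n)=O(N^{-q}).$$

Apply this to the integrand of $e_N$ and to its derivatives in $(t,z)$. Independence gives $\int p(x,u|z)\,dx=1$, and (A.3) gives $\int\partial_tM\,d\xi=1$. Hence $\|e_N-1\|_{C^k}=O(N^{-q})$ for all $k$ and $q$.

For large $N$, set

$$f_N(x,y,z):=\frac{f(x,y,z)}{e_N(g_N^{-1}(x,y),z)}.$$

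Under $f_N$, the variable $g_N^{-1}(X,Y)$ is uniform and independent of $Z$. So $f_N$ is generated by a structure with structural function $g_N$, and

$$\|f_N-f\|_{C^k}=O(N^{-q})\quad\text{for all }k,q. \tag{A.4}$$

By Lemma A.3, we can make this structure regular, keeping $g_N$ and changing $f_N$ as little as we wish in any given $C^k$.

For continuous $r$, a Riemann sum argument as in GS gives

$$J(g_N(\cdot,t))\to\int_0^1R(M(\xi,t))\,d\xi. \tag{A.5}$$

This implies that $G_{g_N(\cdot,t)}$ converges in $\mathcal G$. Lemma A.1(iii) then extends (A.5) to every admissible $r$.

*Step 2—Choice of $M$.* Let $v$ be as in part (a). A fixed mixture $\kappa_t$ of $\underline\kappa_t$ and $\overline\kappa_t$ satisfies $\iint R\,d\kappa_t\,\omega(dt)=v$. Let $M_0(\xi,t)$ be the $\xi$-quantile of $\kappa_t$. It is nondecreasing in $t$ and satisfies the three equalities in (A.3). In particular,

$$\int|M_0(\xi,t)-M_0(\xi,s)|\,d\xi=|t-s|.$$

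Replace $M_0$ by its Bernstein polynomial in $t$, mollify periodically in $\xi$, and mix with the function $t$ using a small weight. These operations yield functions $M$ that satisfy (A.3) and approach $M_0$ in $L^1(d\xi)$, uniformly in $t$. So $\iint R(M(\xi,t))\,d\xi\,\omega(dt)$ can be made arbitrarily close to $v$.

*Step 3—Part (a).* For each integer $j$, choose $M$ so that this last error is at most $1/j$, and take $N=\lceil T^{1/j^2}\rceil$. By Step 1, for all $T$ beyond some $T_j$, we obtain a regular structure with

$$\|f_{S_T}-f\|_{C^j}\le T^{-j},\qquad\|g_T\|_{C^j}\le T^{2/j},\qquad|\theta(S_T)-v|\le2/j.$$

Let $j=j(T)\to\infty$ slowly enough that $T\ge T_j$.

*Step 4—Part (b).* Fix $j$ and take the same $N$. Put

$$M_\pm(\xi,t):=t\pm\epsilon\,t(1-t)\sin2\pi\xi,\qquad\epsilon:=N^{-j-1}.$$

These functions are bounded in every $C^k$ and satisfy $\partial_tM_\pm\ge1/2$. So (A.4) holds uniformly for them. Also $\|g_N^\pm-g\|_{C^j}=O(1/N)$. In the following sum, the linear terms of the Taylor expansion cancel:

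$$J(g_N^+(\cdot,\tau))+J(g_N^-(\cdot,\tau))-2R(\tau)=\tfrac12\epsilon^2\tau^2(1-\tau)^2\big(R''(\tau)+o(1)\big).$$

For large $T$, one of the two signs therefore moves the parameter by at least $T^{-5/j}$. Let $j\to\infty$ slowly, as in Step 3.

*Step 5—Part (c).* Given $\delta>0$, Step 2 provides $M$ with $\int R(M(\xi,\tau))\,d\xi\le\operatorname{vex}R(\tau)+\delta$. Let $\varphi_N=g_N(\cdot,\tau)$ with $N=\lceil T^{c/(4l)}\rceil$. Then, for every $q$,

$$m_\tau(\varphi_N)(z)=f_Z(z)\int_0^\tau(e_N(t,z)-1)\,dt=O(N^{-q}).$$

Hence $Q_T(\varphi_N)=o_p(\lambda_T)$. Also $\mu_T\|\varphi_N\|_{H^l}^2=O(\lambda_TT^{-c/2})$.

In the polynomial case, Jackson's theorem gives polynomials of degree at most $T^c$ within $O((N/T^c)^k)$ of $\varphi_N$ in sup norm, for every $k$. They lie in $\Theta$ for large $T$, because $\varphi_N$ is bounded away from 0 and 1. Since $f$ is bounded, they also satisfy $Q_T=o_p(\lambda_T)$, and their penalty has the same limit (A.5).

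In either case, compare $\hat\varphi$ with these competitors and let $\delta\to0$. This gives (A.2) with $\operatorname{vex}R(\tau)$ in place of $J^*$, which implies the inconsistency statement. Under Assumption 2 these two numbers are equal, and the rest of the proof of Proposition 3 applies unchanged. *Q.E.D.*
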